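# How Many Samples Must an Indexed Learner Read? An $N^{4/5}$ Law for the Truncated-Loss SVM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An index lets a linear classifier load only the samples near its decision boundary, and a truncated loss makes the other samples irrelevant to the solution. It is not clear, however, that the two together can solve the training problem without reading most of the data. In this paper, we determine the number of reads for the symmetric ramp loss, up to logarithmic factors. Suppose the features have a density bounded above and below on the unit cube, and some halfspace beats the constant classifiers. With no other condition on the labels, we find an exact local minimizer of the objective on all $N$ samples, with value within $N^{3/5}$ of the global minimum, by reading $N^{4/5}\,\mathrm{poly}(d,\log N)$ samples. We prove that the exponent $4/5$ is optimal in every dimension $d$ for an index built without labels. In the same model, the exact hinge-loss solution and the exact global ramp-loss solution both need nearly linearly many reads.

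**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

When data are stored on disk, the cost of training a linear classifier depends largely on how many samples are loaded. The hinge loss is poorly suited to this setting, since on noisy data a constant fraction of the samples become support vectors [14]. In [5], Collobert et al. observe that truncating the loss gives much sparser models.

In [15], Yen et al. turn this sparsity into savings in I/O. They index the feature vectors once, reuse the index across labelings, and request only samples near the current hyperplane. Their outer loop discards outliers and refits until it reaches a fixed point. Their analysis is stated in terms of the final working set, which is small in experiments but has no proved bound other than the data size $N$. This leaves a basic question: *how many samples must be read to reach an accurate fixed point of the problem on the entire data set?*

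Sparsity alone does not answer it. The objective is non-convex, and a thin margin can drift through the whole data set before it comes to rest. A subsample does not answer it either, since exact stationarity depends on every label inside the margin.

The closest theory comes from active learning. In [9] and [8], sampling near the boundary is connected with truncated losses. In [12], Mussmann and Liang show that uncertainty sampling approaches stationary points of a smoothed population loss. Label bounds for band sampling [1] and for approximate stationary points [10] are known under noise conditions. These results concern population objectives or approximate solutions. To our knowledge, no earlier result bounds the reads needed for an exact solution of the non-convex training problem.

This paper gives the following worst-case answers, where tildes hide logarithmic factors.

| Exact solution required | Samples read |
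|---|---|
| Minimizer for the hinge loss | $\Theta(N)$ |
| Global minimizer for the ramp loss | $\tilde\Theta(N)$ |
| Accurate local minimizer, or fixed point, for the ramp loss | $\tilde\Theta(N^{4/5})$ |

A heuristic explains the exponent. If the margin holds $m$ samples, then $\|w\|\approx N/m$. If their labels are pure noise, stationarity gives $\|w\|^2\approx\sqrt m$. Hence $m\approx N^{4/5}$.

The upper bound has two parts. First, a sampled form of Ekeland's variational principle [6], run on shrinking bands as in [1], finds a region where the objective can fall only a little. Second, we show that sampling noise stops the descent inside that region, because otherwise there would be many near-ties between distant models.

Such near-ties are known to be unlikely for Gaussian processes [2, 13], and perturbing the noise to study near-optima is an idea used in [4]. A bound in terms of the width of the whole process is just too weak for our purpose. We obtain the needed gain by resampling most points only within small cells.

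Section 2 defines the problem. Section 3 gives the algorithm and its analysis, and Section 4 proves the lower bounds. Section 5 treats the costs other than reads, and Section 6 concludes.

## 2. TRUNCATED LOSS AND READ COMPLEXITY

The samples $z_i=(x_i,y_i)$, $1\le i\le N$, are drawn independently from a distribution $P$ on $\Omega\times\{\pm1\}$, where $\Omega=[0,1]^d$ and $N\ge3$. A *model* $\theta=(w,b)$ defines $f_\theta(x)=w^Tx+b$. The training objective is

$$J(\theta)=\tfrac12\|\theta\|^2+C\sum_{i=1}^N R(y_if_\theta(x_i)),\qquad R(t)=\min\{(1-t)_+,2\}.\tag{1}$$

This is the problem of [15] with a constant feature and with truncation level $s=1$, the default in their experiments. Their relaxation maps $\theta$ to

$$\operatorname*{argmin}_{\theta'}\ \tfrac12\|\theta'\|^2+C\sum_{i:\ y_if_\theta(x_i)\ge-1}(1-y_if_{\theta'}(x_i))_+.\tag{2}$$

Up to a constant, the objective in (2) is a convex upper bound on $J$ that is tight at $\theta$. So every local minimizer of $J$ is a *fixed point* of (2). At a fixed point, the optimality conditions give

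$$\theta=\sum_i\alpha_iy_i(x_i,1),\qquad 0\le\alpha_i\le C,\tag{3}$$

where $\alpha_i=C$ if $|f_\theta(x_i)|<1$, and $\alpha_i=0$ if $|f_\theta(x_i)|>1$. We call $\{x\in\Omega:|f_\theta(x)|<1\}$ the *margin*.

A *classifier* is a function $g(x)=\operatorname{sign}(u^Tx+a)$ with $\|u\|=1$, or a constant $\pm1$. We set $\operatorname{sign}0=1$ and $g_\theta=\operatorname{sign}f_\theta$. Let $\mathrm{err}(g)=P(g(x)\ne y)$, and let $\mathrm{err}^*$ be its infimum. The *band* of half-width $t$ around $g$ is

$$S(g,t)=\{x\in\Omega:|u^Tx+a|\le t\}.$$

An *index query* names a band and a number $n$, and returns those of the first $n$ samples that lie in the band. This corresponds to searching some of the random blocks of the Metric Forest in [15]. Each returned sample counts as one *read*.

We make two assumptions.

- **(A1)** The features have a density on $\Omega$ with values in $[1/\kappa,\kappa]$.
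- **(A2)** Both constant classifiers have error at least $\mathrm{err}^*+\beta$, where $\beta>0$.

The function $P(y=1\mid x)$ is otherwise arbitrary.

## 3. INDEXED LEARNING WITH SUBLINEAR READS

We first state the algorithm and its guarantee. Section 3.2 collects the tools, Section 3.3 analyzes the search for a region, and Sections 3.4 and 3.5 show that the region contains a local minimizer.

### 3.1 Indexed Localization

Let $v_\theta$ be $f_\theta$ clipped to $[-1,1]$, so that $R(yf_\theta)=1-yv_\theta$. Define

$$G(\theta)=\mathbb E[yv_\theta(x)]-\frac{\|\theta\|^2}{2CN},\qquad G_n(\theta)=\frac1n\sum_{i\le n}y_iv_\theta(x_i)-\frac{\|\theta\|^2}{2CN}.$$

Then $J=CN(1-G_N)$. We compare functions by the pseudometric

$$\rho(v,v')=\mathrm{vol}\{x\in\Omega:v(x)\ne v'(x)\},$$

which does not depend on the data. As an argument of $\rho$, a model $\theta$ stands for $v_\theta$.

Put $\beta_0=\beta/(4\kappa)$ and $K=12d^{5/2}/\beta_0^2$. In this section, the constants in $O(\cdot)$ and the numbers $K_1,1/c,1/c_1$ are bounded by polynomials in $d,\kappa,1/\beta,C,1/C$. Let $L=\Lambda\log N$, where $\Lambda$ is a polynomial in these parameters and in $1/\delta$, and $\delta$ is the failure probability. None of the constants depends on $\Lambda$. We choose $\Lambda$ last, large enough to dominate them.

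The parameters are

$$h=L^5N^{-1/5},\qquad \varepsilon=L^{-9},\qquad r=h/\varepsilon^3,\qquad M=Nr=L^{32}N^{4/5},\qquad \gamma=L/\sqrt M.$$

If $r>1/L$, the algorithm reads everything and returns a global minimizer, and Theorem 3.1 below is trivial. We therefore assume $r\le1/L$, which gives $N\ge L^{165}$.

Let $k$ be the least integer with $rL^k\ge1$. Then $k\le1+\log N$, so $2k+1\le L$. For $0\le j\le k$ set

$$r_j=rL^{k-j},\qquad n_j=\lfloor M/(2r_j)\rfloor\le N/2,\qquad \lambda_j=2jL\gamma.$$

A model is *narrow* if $\|w\|\ge1/h$. Let $\mathcal N$ be the set of narrow models in $N^{-1}\mathbb Z^{d+1}$ of norm at most $N$.

> **Algorithm 1: Indexed Localization**
>
> 1. Choose any $\theta_0\in\mathcal N$.
> 2. For $j=0,\dots,k-1$:
>    - Read those of the first $n_j$ samples that lie in $S_j$, where $S_0=\Omega$ and $S_j=S(g_{\theta_j},2Kr_j)$ for $j\ge1$.
>    - Let $\theta_{j+1}$ maximize $G_{n_j}(\theta)-\lambda_j\rho(\theta,\theta_j)$ over $\theta\in\mathcal N$ with $\rho(\theta,\theta_j)\le r_j$.
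>    - Abort unless $g_{\theta_{j+1}}$ takes each value on volume at least $2\beta_0$.
> 3. Put $g^*=g_{\theta_k}$, and read all samples in $S=S(g^*,Kr)$.
> 4. Return the best local minimizer of $J$ in $U=\{\theta:\rho(\theta,g^*)<r\}$. Abort if there is none.

**Theorem 3.1.** *Assume (A1) and (A2). With probability at least $1-\delta$, Algorithm 1 makes at most $2+\log N$ queries, reads at most $L^{33}N^{4/5}$ samples, and returns a local minimizer $\hat\theta$ of (1) with*

$$J(\hat\theta)\le\min J+N^{3/5},\qquad \mathrm{err}(g_{\hat\theta})\le\mathrm{err}^*+L^{33}N^{-1/5}.$$

### 3.2 Bands, Splitting and Sampling

Call a classifier *balanced* if it takes each value on a subset of $\Omega$ of volume at least $\beta_0$.

**Lemma 3.2.**

*(a) A band of half-width $t$ meets an axis-parallel cube of side $\ell$ in volume at most $Kt\ell^{d-1}$.*

*(b) If $g$ is balanced and $t\le\sqrt d$, each half of $S(g,t)$ has volume at least $t/K$.*

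*(c) If $g$ is balanced, then for every model $\theta$ we have $v_\theta=g$ on $\Omega\setminus S(g,K\rho(\theta,g))$.*

**Proof.** Write $f(x)=u^Tx+a$. Some coordinate of $u$ has absolute value at least $1/\sqrt d$. Integrating along it proves (a), and shows that for uniform $x\in\Omega$ the density of $f(x)$ is at most $\sqrt d$.

This density is log-concave, hence unimodal, and its support has length at most $\sqrt d$. Put $\eta=\beta_0/(2\sqrt d)$. If $|\tau|\le\eta$, there is mass at least $\beta_0/2$ on each side of $\tau$. So the density is at least $\eta$ somewhere on each side, and therefore at $\tau$. Each half of $S(g,t)$ thus has volume at least $\eta\min(t,\eta)\ge\eta^2t/\sqrt d=3dt/K$. This proves (b).

For (c), suppose $x\in\Omega$, $f(x)=t>0$ and $v_\theta(x)\ne1$. For $x'\in\Omega$ with $-t/d<f(x')<0$, put $x''=(dx'+x)/(d+1)$. Then $x''\in\Omega$ and $f(x'')>0$. The set $\{v_\theta\ne1\}$ is convex, so either $v_\theta(x')=1\ne g(x')$ or $v_\theta(x'')\ne1=g(x'')$. The points $x'$ fill volume at least $3t/K$, and the map $x'\mapsto x''$ has Jacobian at least $1/3$. Hence $\rho(\theta,g)\ge t/K$. The case $f(x)<0$ is symmetric. □

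By (a), a narrow model has $\rho(\theta,g_\theta)\le Kh$. By (c), every model feasible in round $j\ge1$ therefore agrees with $g_{\theta_j}$ outside $S_j$, and every model in $U$ agrees with $g^*$ outside $S$. In both cases the unread samples add only a constant to the objective, so the algorithm can be run on what it reads.

Next, a ramp is an average of steeper ramps. For an integer $q\ge1$,

$$v_\theta=\frac1q\sum_{j=1}^qv_{\theta^{(j)}},\qquad \theta^{(j)}=(qw,\ qb+2j-q-1).\tag{4}$$

Indeed, as functions of $f_\theta$, the $q$ pieces rise from $-1$ to $1$ on consecutive intervals that tile $[-1,1]$. Each piece agrees with $v_\theta$ wherever $|v_\theta|=1$, so $\rho(\theta^{(j)},g)\le\rho(\theta,g)$ for every classifier $g$.

**Lemma 3.3.** *If $G(\theta)>|\mathbb Ey|$, there is $\tilde\theta\in\mathcal N$ with $G(\tilde\theta)\ge G(\theta)-O(1/(Nh^2))$ and $\rho(\tilde\theta,g)\le\rho(\theta,g)+2Kh$ for every classifier $g$.*

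**Proof.** The hypothesis gives $w\ne0$ and $\|\theta\|^2\le2CN$. If $\theta$ is narrow, put $\theta'=\theta$.

Otherwise use (4) with $q=\lceil1/(h\|w\|)\rceil$, and let $\theta'$ be the piece with the largest $\mathbb E[yv_{\theta'}]$. Then $1/h\le\|w'\|\le2/h$. Since $\mathbb E[yv_{\theta'}]>|\mathbb Ey|$, the function $v_{\theta'}$ is not constant on $\Omega$. So $|b'|\le1+\sqrt d\|w'\|$ and $\|\theta'\|=O(1/h)$.

In both cases $G(\theta')\ge G(\theta)-O(1/(Nh^2))$. Round each coordinate of $\theta'$ away from zero to a multiple of $1/N$. The result lies in $\mathcal N$, and $G$ changes by $O(1/N)$. The function $v_{\theta'}$ changes only where $|f_{\theta'}|\le2$, a set of volume at most $2Kh$. □

We use the relative Vapnik–Chervonenkis inequality [3, Section 5.1] in the following form. For a class of sets of VC dimension $V\ge1$ and $n\le N$ i.i.d. samples, with probability at least $1-N^{-3}$ every set $A$ in the class has empirical frequency $P_n(A)$ satisfying

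$$|P_n(A)-P(A)|\le c_0\left(\sqrt{\frac{P(A)V\log N}{n}}+\frac{V\log N}{n}\right),\tag{5}$$

where $c_0$ is an absolute constant.

Call a set *simple* if it is a Boolean combination of the label and at most 30 halfspaces. Simple sets have VC dimension $O(d)$. Let $\mathcal E$ be the event that (5) holds for simple sets on every prefix of the data, and on the second half $H=\{i:i>N/2\}$. Then $\Pr(\mathcal E)\ge1-1/N$.

To pass from sets to models, we write $v_\theta$ as an average of classifiers:

$$v_\theta=\frac12\int_{-1}^1\operatorname{sign}(f_\theta-\tau)\,d\tau.\tag{6}$$

For $|\tau|<1$, the integrands for $\theta$ and $\theta'$ agree wherever $v_\theta=v_{\theta'}$. So on $\mathcal E$,

$$|(G_n-G)(\theta)-(G_n-G)(\theta')|=O\Big(\sqrt{\rho(\theta,\theta')L/n}+L/n\Big).\tag{7}$$

If $n\ge n_j$ and $\rho(\theta,\theta')\le2r_j$, the right side is $O(r_j\sqrt{L/M})\le\gamma r_j$. Taking $\theta'=0$ also gives $\sup|G_N-G|=O(\sqrt{L/N})$.

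### 3.3 Finding a Region with Little Descent

**Lemma 3.4.** *On $\mathcal E$, step 2 does not abort, and:*

*(a) $\mathrm{err}(g^*)\le\mathrm{err}^*+O(h)$;*

*(b) $J(\theta_k)\le\min J+N^{3/5}$;*

*(c) $J(\theta)\ge J(\theta_k)-K_1L^3\sqrt M$ whenever $\rho(\theta,g^*)\le r/2$, where $K_1\ge1$ is a constant.*

**Proof.** Consider the sequence $\theta_j$ defined without the abort rule. By (7), every $\theta$ feasible in round $j$ satisfies

$$G(\theta)-G(\theta_{j+1})\le\gamma r_j+\lambda_j\big(\rho(\theta,\theta_j)-\rho(\theta_{j+1},\theta_j)\big).\tag{8}$$

We prove by induction on $j$ that

$$G(\theta)\le G(\theta_{j+1})+(\lambda_j+L\gamma)r_{j+1}\quad\text{for all }\theta\in\mathcal N\text{ with }\rho(\theta,\theta_{j+1})\le r_{j+1}.\tag{9}$$

By (8) and the triangle inequality, it suffices to show that all such $\theta$ are feasible in round $j$. For $j=0$ this holds because $r_0\ge1$. For $j\ge1$, combine (8) at $\theta=\theta_j$ with the induction hypothesis to get

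$$\lambda_j\rho(\theta_{j+1},\theta_j)\le(\lambda_{j-1}+L\gamma+\gamma)r_j\le\lambda_j(1-1/L)r_j.$$

The last step uses $2j+1\le L$. Hence $\rho(\theta_{j+1},\theta_j)\le r_j-r_{j+1}$, which gives feasibility and proves (9).

Inequality (8) also gives $G(\theta_1)\ge\max_{\mathcal N}G-\gamma r_0$ and $G(\theta_{j+1})\ge G(\theta_j)-\gamma r_j$. Since $\sum_jr_j\le2L$, we have $G(\theta_j)\ge\max_{\mathcal N}G-2L\gamma$ for all $j\ge1$.

Take a classifier with error at most $\mathrm{err}^*+h$. By (A2) its hyperplane meets $\Omega$, so $|a|\le\sqrt d$. The model $(u,a)/h$ then has $G\ge1-2\,\mathrm{err}^*-O(h)$. By (A2) again, $|\mathbb Ey|\le1-2\,\mathrm{err}^*-2\beta$. Lemma 3.3 therefore applies to a maximizer of $G$, and for $j\ge1$,

$$G(\theta_j)\ge\max G-O\Big(\frac1{Nh^2}\Big)-2L\gamma\ \ge\ 1-2\,\mathrm{err}^*-O(h)\ >\ |\mathbb Ey|.\tag{10}$$

Since $\theta_j$ is narrow, $\mathrm{err}(g_{\theta_j})\le\mathrm{err}^*+O(h)$. By (A2), each value of $g_{\theta_j}$ has probability at least $\beta/2$, and hence volume at least $2\beta_0$. So there is no abort, and (a) holds.

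By (7) and (10),

$$J(\theta_k)-\min J=O\big(h^{-2}+NL\gamma+\sqrt{NL}\big)=O(N^{3/5}/L),$$

which proves (b).

For (c), suppose first that $G(\theta)>G(\theta_k)$. Lemma 3.3 gives $\tilde\theta$ with $\rho(\tilde\theta,\theta_k)\le r/2+3Kh\le r$. Then (9) yields

$$G(\theta)\le G(\theta_k)+L^2\gamma r+O(1/(Nh^2)).$$

This is trivially true in the other case. By (7), replacing $G$ with $G_N$ adds at most $\gamma r$. Now multiply by $CN$, and use $N\gamma r=L\sqrt M$ and $h^{-2}\le\sqrt M$. □

### 3.4 Near-Ties Are Unlikely

Step 2 uses only the first half of the data. We now condition on that half and assume that step 2 did not abort. Then $g^*$ is fixed, and the samples indexed by $H$ are still i.i.d. from $P$.

If $\theta\in U$, then $\rho(g_\theta,g^*)<r$, so $g_\theta$ is balanced. The margin of $\theta$ has volume less than $r$, so Lemma 3.2(b) gives $\|w\|\ge1$. The function $\rho(\theta,g^*)$ is continuous where $w\ne0$. Hence $U$ is open, and the sets

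$$\Theta_t=\{\theta:\rho(\theta,g^*)\le t\},\qquad r/4\le t\le r/2,$$

are closed. They contain $\theta_k$, and $J$ is coercive, so $\phi(t)=\min_{\Theta_t}J$ is attained. Put

$$\Delta=128KK_1L^3\sqrt M\,\frac hr=128KK_1L^2h^{-2}.$$

A *tie in $\Theta_t$* is a pair $\theta,\theta'\in\Theta_t$, both with $J\le\phi(t)+\Delta$, whose difference $e=v_\theta-v_{\theta'}$ has the following two properties for some $D\ge h$:

- $e$ vanishes on $\Omega$ outside a band of half-width $D$;
- $|e|\ge1$ on a subset of $\Omega$ of volume at least $D/(4K)$.

**Lemma 3.5.** *For each fixed $t$, the conditional probability that $\mathcal E$ holds and $\Theta_t$ contains a tie is $O(1/L)$.*

**Proof.** We resample a few points in a way that preserves the law of the data. No model moves much in expectation, but a tie lowers the expected minimum. Since the expected minimum cannot change, ties must be rare.

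*Step 1: the resampling rule.* Partition $\Omega$ into cubes of side $\ell=1/\lceil1/(\varepsilon r)\rceil$, so that $\varepsilon r/2\le\ell\le\varepsilon r$. For a cube $Q$ and a label $y$, call the cell $Q\times\{y\}$ *heavy* if $Q$ meets $S$ and $P(Q\times\{y\})\ge\varepsilon\ell^d$. Let $Z_0$ be the complement of the union of the heavy cells. The cubes meeting $S$ have total volume $O(r)$, so

$$P(Z_0)\ge1-O(r),\qquad P(Z_0\cap\{x\in S\})=O(\varepsilon r).\tag{11}$$

Given $z$, draw $z'$ as follows. With probability $\varepsilon$, draw it afresh from $P$. Otherwise draw it from $P$ conditioned on the part containing $z$, which is a heavy cell or $Z_0$. If $z\sim P$, then $z'\sim P$. Draw $z_i'$ in this way, independently for each $i\in H$.

*Step 2: the drift is small.* For a function $v$, put $\psi_v(z)=y(v(x)-g^*(x))$. Let $g$ be a classifier equal to $g^*$ on $\Omega\setminus S$. We can have $\psi_g(z')\ne\psi_g(z)$ only in three cases:

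- the draw is fresh, and $x$ or $x'$ lies in $S$;
- both points are in $Z_0$, and $x$ or $x'$ lies in $S$;
- both points are in one heavy cell, and $g$ or $g^*$ is not constant on its cube.

By Lemma 3.2(a) and (11), each case has probability $O(\varepsilon r)$.

The difference $\psi_g(z')-\psi_g(z)$ has mean zero and takes values in $\{0,\pm2,\pm4\}$. Its level sets form a class of VC dimension $O(d)$ on pairs $(z,z')$. Applying (5) to the nonzero level sets, and using the bound $4N$ when (5) fails, gives

$$\mathbb E\sup_g\Big|\sum_{i\in H}\big(\psi_g(z_i')-\psi_g(z_i)\big)\Big|=O(\sqrt{\varepsilon ML}).$$

By (6), each $v_\theta$ with $\theta\in\Theta_t$ is an average of such classifiers. So by Jensen's inequality,

$$W=\sup_{\theta\in\Theta_t}\Big|\sum_{i\in H}\big(\mathbb E[\psi_{v_\theta}(z_i')\mid z_i]-\psi_{v_\theta}(z_i)\big)\Big|\quad\text{satisfies}\quad\mathbb EW=O(\sqrt{\varepsilon ML}).\tag{12}$$

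*Step 3: resampling separates tied models.* Suppose $\mathcal E$ holds and $\theta,\theta'$ form a tie. Let $H_e=\{i\in H:|e(x_i)|\ge1\}$ and $q_i=\Pr(e(x_i')=0\mid z_i)$.

The function $e$ is affine on each of at most nine regions cut out by four halfspaces, so $\{|e|\ge1\}$ is simple. Its probability is at least $D/(4\kappa K)$, and $ND\ge L^5$. Thus (5) gives $|H_e|\ge cND$.

If $D\le\varepsilon\ell/(2\kappa K)$, then by Lemma 3.2(a) the band supporting $e$ carries at most half the mass of any heavy cell. Since $e$ vanishes outside $S$, (11) shows that its support also carries at most half the mass of $Z_0$. So $q_i\ge1/4$ for all $i$.

If $D$ is larger, then $\varepsilon D\ge\varepsilon^3r/(4\kappa K)=h/(4\kappa K)$, and the fresh draw alone gives $q_i\ge\varepsilon/2$. In both cases,

$$\sum_{i\in H_e}q_i\ge c_1Nh.\tag{13}$$

*Step 4: comparing the minima.* Define $p$ by $c_1pNh/2=(40\Delta/C)^2$. Then $p=O(L^6h/r)\le1/2$. Independently for each $i\in H$, replace $z_i$ by $z_i'$ with probability $p$. The resulting data $Z''$ have the same law as the original data $Z$. Put

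$$\tilde J(\theta)=\tfrac12\|\theta\|^2-C\sum_{i\le N}\psi_{v_\theta}(z_i),$$

which differs from $J$ by a term independent of $\theta$. Define $\tilde J''$ in the same way from $Z''$. Let $\tilde\phi$ and $\tilde\phi''$ be their minima over $\Theta_t$. These are bounded and have equal expectations.

For every $\theta\in\Theta_t$ we have $\mathbb E[\tilde J''(\theta)\mid Z]\le\tilde J(\theta)+CpW$. Hence, for all $Z$,

$$\mathbb E[\tilde\phi''\mid Z]\le\tilde\phi+CpW.\tag{14}$$

Now fix $Z$ as in Step 3. The difference $\tilde J''(\theta)-\tilde J''(\theta')$ is a constant minus $CX$, where $X=\sum_{i\in H}y_i''e(x_i'')$. The terms of $X$ are independent and bounded by 2 in absolute value. For $i\in H_e$, the term keeps its value with probability at least $1/2$ and becomes zero with probability $pq_i$. Its variance is therefore at least $pq_i/2$. By (13), the standard deviation $\sigma$ of $X$ satisfies $\sigma\ge40\Delta/C\ge1$.

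For $Y=X-\mathbb EX$ we have $\mathbb EY^4\le3\sigma^4+16\sigma^2$. Hölder's inequality then gives $\mathbb E|Y|\ge\sigma^3/(\mathbb EY^4)^{1/2}\ge\sigma/5$. For any constant $a$, it follows that $\mathbb E|X+a|\ge\frac12\mathbb E|Y|\ge4\Delta/C$. Applying $\min(A,B)=\frac12(A+B)-\frac12|A-B|$ to the two tied models, we improve (14) to

$$\mathbb E[\tilde\phi''\mid Z]\le(\tilde\phi+\Delta+CpW)-2\Delta.$$

Taking expectations over $Z$ and using (12), we conclude that

$$\Pr(\mathcal E\text{ and a tie})\le\frac{Cp\,\mathbb EW}{\Delta}=O\Big(\frac{\Delta\sqrt{\varepsilon ML}}{Nh}\Big)=O\big(L^3\sqrt{\varepsilon L}\big)=O(1/L).\qquad\square$$

### 3.5 Trapping a Local Minimizer

**Proof of Theorem 3.1.** Let $I=\lfloor r/(16Kh)\rfloor$ and $t_i=r/4+4Khi$ for $0\le i\le I$. Suppose that $\mathcal E$ holds, but $U$ contains no local minimizer with $J\le J(\theta_k)$. We show that at least $I/2$ of the sets $\Theta_{t_1},\dots,\Theta_{t_I}$ then contain a tie.

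Every minimizer of $J$ over $\Theta_{t_i}$ has $\rho(\theta,g^*)=t_i$, since otherwise it would be an interior point and hence a local minimizer. By Lemma 3.4(c), $\phi(t_0)-\phi(t_I)\le K_1L^3\sqrt M$. Since $I\ge r/(32Kh)$, at least half of the indices $i\ge1$ satisfy

$$\phi(t_{i-1})-\phi(t_i)\le2K_1L^3\sqrt M/I\le\Delta/2.$$

Fix such an $i$. Let $\theta$ and $\theta'$ minimize $J$ over $\Theta_{t_i}$ and $\Theta_{t_{i-1}}$.

*Case 1: both models are narrow.* Put $\rho_0=\rho(\theta,\theta')$. The triangle inequality gives $\rho_0\ge4Kh$. The two margins have total volume at most $2Kh$, so $|v_\theta-v_{\theta'}|=2$ on volume at least $\rho_0/2$. Both models are within $2\rho_0$ of the balanced classifier $g_\theta$, so by Lemma 3.2(c) they agree outside $S(g_\theta,2K\rho_0)$. They form a tie in $\Theta_{t_i}$ with $D=2K\rho_0$.

*Case 2: one model is not narrow.* Call it $(w,b)$, and let $t\in\{t_{i-1},t_i\}$ be its level. Then $D=1/\|w\|$ lies in $(h,1]$, and $|b|\le\sqrt d\|w\|$.

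By (4), the two pieces $(2w,2b\pm1)$ lie in $\Theta_t$, and their average objective is at most $\phi(t)+O(h^{-2})$. Neither has objective below $\phi(t)$, so each has objective at most $\phi(t)+O(h^{-2})\le\phi(t_i)+\Delta$. Their difference is $2(1-|w^Tx+b|)_+$. It vanishes outside a band of half-width $D$, and by Lemma 3.2(b) it is at least 1 on volume at least $D/K$. So the pieces form a tie in $\Theta_{t_i}$.

By Lemma 3.5 and Markov's inequality, the probability that $\mathcal E$ holds and $I/2$ of the sets contain ties is $O(1/L)$. Thus, with probability at least $1-1/N-O(1/L)\ge1-\delta$, the event $\mathcal E$ holds and step 4 returns $\hat\theta$ with $J(\hat\theta)\le J(\theta_k)$.

The objective bound follows from Lemma 3.4(b). The error bound follows from Lemma 3.4(a) and $\rho(g_{\hat\theta},g^*)<r$. Finally, on $\mathcal E$, round $j$ reads $O(n_jr_j+L)=O(M)$ samples, and step 3 also reads $O(M)$. The $k+1$ queries therefore read $O(M\log N)\le LM$ samples. □

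## 4. LOWER BOUNDS

We now give the learner all feature vectors for free and charge only for labels. The learner may be adaptive and randomized. This covers every index built without labels, including those of Section 2 and of [15].

Fix $d$ and $C$, and let $N\to\infty$. Let $x$ be uniform on $\Omega$, and let $\xi(x)$ be its first coordinate minus $1/2$. If $|\xi(x)|>1/4$, set $y=\operatorname{sign}\xi(x)$. Otherwise let $y$ be a fair coin, and call the sample a *coin sample*. Here $\mathrm{err}^*=1/4$, and (A1) and (A2) hold with $\kappa=1$ and $\beta=1/4$.

We use the Littlewood–Offord bound of Erdős [7]. Suppose each of $n$ independent variables takes two equally likely values that differ by at least 1. Then their sum lies in a given interval of bounded length with probability $O(n^{-1/2})$.

**Theorem 4.1.** *For this distribution there is $c>0$ such that the following hold with $m_0=cN^{4/5}(\log N)^{-1/5}$.*

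*(a) With probability $1-o(1)$, every fixed point of (2) with $\mathrm{err}(g_\theta)\le0.4$ has at least $m_0$ support vectors. A learner reading at most $m_0/2$ labels outputs such a fixed point with probability $o(1)$.*

*(b) A learner reading $o(N/\log N)$ labels outputs a global minimizer of (1) with probability at most $1/2+o(1)$.*

*(c) If $R$ is replaced by the hinge loss, a learner reading at most $N/4$ labels outputs the minimizer with probability $o(1)$.*

**Proof.** Almost surely no hyperplane contains $d+1$ feature vectors. So when $w\ne0$, at most $2d$ samples have $|f_\theta(x_i)|=1$.

(a) For a model $\theta$, let $A$ and $B$ be the coin samples and the other samples in its margin. Put $m=|A|$ and $\sigma=1+\sqrt{m\log N}$.

Given the features, three halfspaces produce only $N^{O(d)}$ sign patterns on the sample. Hoeffding's inequality, a union bound, and the representation (6) therefore show that, with probability $1-o(1)$, for all $\theta$,

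$$\Big|\sum_{i\in A}y_i\xi(x_i)\Big|+\Big|\sum_{i\in A}y_if_\theta(x_i)\Big|=O(\sigma).$$

Assume this event and $\mathcal E$. Let $\theta$ be a fixed point with error at most $0.4$. Both constants have error $1/2$, so $g_\theta$ is balanced and $w\ne0$. Take the inner product of (3) first with the coefficient vector of $\xi$, and then with $\theta$. This gives

$$C|B|/4\le2\|\theta\|+O(\sigma),\qquad \|\theta\|^2\le C|B|+O(\sigma).$$

Hence $\|\theta\|^2=O(\sigma)$ and $|B|=O(\sigma)$.

By Lemma 3.2(b) and (5), the margin holds at least $c'N\sigma^{-1/2}$ samples for a constant $c'>0$. Since $\sigma=O(\sqrt{N\log N})$, the set $B$ is a vanishing fraction of them. So $m\sqrt\sigma\ge c'N/2$, which gives $m\ge m_0$. All of these samples have $\alpha_i=C$.

Now condition on the features and on the learner's transcript, including its output $\theta$. The unread coin labels are still independent and fair. If $w\ne0$ and $m\ge m_0$, at least $m_0/2$ of them lie in the margin. The last coordinate of (3) requires

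$$\Big|b-C\sum_{|f_\theta(x_i)|<1}y_i\Big|\le2dC,$$

which has conditional probability $O(m_0^{-1/2})$. Any other output can succeed only on the exceptional event above.

(b) Let $q$ be the number of reads allowed. Write $X(\theta)$ and $Y(\theta)$ for the sums of $y_iv_\theta(x_i)$ over the read and unread coin samples. Given the features, the read sum for a fixed classifier is a martingale with at most $q$ steps. By Azuma's inequality, a union bound and (6), we have $\sup_\theta|X(\theta)|=O(\sqrt{q\log N})=o(\sqrt N)$ with probability $1-o(1)$.

Consider the two models $f=N^{1/5}(\xi\pm1/8)$. They have penalty $o(\sqrt N)$ and no loss outside the coin samples. Their clipped values are $1$ and $-1$ wherever $|\xi|\le1/16$. So with probability $1-o(1)$, one of them, say $\theta'$, satisfies $|v_{\theta'}-v_\theta|\ge1$ on at least $N/20$ unread coin samples, where $\theta$ is the output. This choice depends only on the features and the transcript.

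Given the bound on $X$, the inequality $J(\theta)\le J(\theta')$ requires $Y(\theta')-Y(\theta)\le o(\sqrt N)$. Conditionally, the left side is a centered sum of bounded independent terms with variance at least $N/20$. By the Berry–Esseen theorem, this has probability $1/2+o(1)$.

(c) With probability $1-o(1)$, every model with $w=0$ has total hinge loss at least $N-o(N)$, while $f=4\xi$ has total loss $N/2+o(N)$. So the minimizer has $w\ne0$, and optimality in $b$ requires

$$\Big|b-C\sum_iy_i\mathbf 1[y_if_\theta(x_i)<1]\Big|\le2dC.$$

Whatever $f_\theta(x_i)$ is, the values of the $i$-th term for $y_i=\pm1$ differ by at least 1. With probability $1-o(1)$, at least $N/5$ coin labels are unread. The condition then has conditional probability $O(N^{-1/2})$. □

The output of Algorithm 1 on this distribution is a fixed point with error $1/4+o(1)$. Part (a) therefore shows that the read bound of Theorem 3.1 is optimal up to logarithmic factors.

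## 5. IMPLEMENTATION ISSUES

**Indexing.** For fixed $d\ge2$, a partition tree on $n$ points has size $O(n)$ and reports a band in time $O(n^{1-1/d})$ plus the output size [11]. Algorithm 1 needs one tree for each of the prefixes $n_0,\dots,n_{k-1},N$. These grow geometrically, so the index has linear size. It uses no labels and can be shared by all one-against-all models. The search overhead is $O(N^{1-1/d})$, which is within the read bound for $d\le5$ and exceeds it for larger $d$.

**Computation.** Step 2 searches a set of size $N^{O(d)}$. In step 4, the objective on the samples in $S$ is a strictly convex quadratic on each cell of the arrangement of hyperplanes $f_\theta(x_i)=\pm1$ in parameter space. A point is a local minimizer exactly when it is the minimizer on every closed cell containing it. The local minimizers can therefore be listed in polynomial time for fixed $d$. The running time is not sublinear.

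**Certification.** Lemma 3.2(c) is purely geometric. Whenever Algorithm 1 returns a model, that model is an exact local minimizer on the entire data set, even if (A1), (A2) or independence fails.

## 6. DISCUSSION AND CONCLUSION

The premise of [15] is that truncation and indexing together allow training on all the data while reading little of it. For the symmetric ramp loss we have proved this without a noise condition, and shown that the worst-case number of reads is $\tilde\Theta(N^{4/5})$. By Theorem 4.1, a polynomial saving with a label-free index is possible neither for the hinge loss nor for the exact global ramp-loss minimizer.

The upper bound is asymptotic, and its power of $\log N$ is far too large for practical data sizes. It applies to Algorithm 1, not to the block coordinate descent of [15]. The lower bound applies to both when they are run to an exact fixed point. The splitting identity (4) and its use for the loss rely on the constant feature and on $s=1$, and we make no claim for other truncated losses. It remains open whether $\tilde O(N^{4/5})$ reads can be achieved with sublinear running time.

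## 7. REFERENCES

[1] M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In *COLT*, 2007.

[2] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. In *COLT*, 2022.

[3] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[4] S. Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221, 2008.

[5] R. Collobert, F. Sinz, J. Weston, and L. Bottou. Trading convexity for scalability. In *ICML*, 2006.

[6] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

[7] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

[8] S. Ertekin, L. Bottou, and C. L. Giles. Nonconvex online support vector machines. *IEEE TPAMI*, 33, 2011.

[9] A. Guillory, E. Chastain, and J. Bilmes. Active learning as non-convex optimization. In *AISTATS*, 2009.

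[10] Y. Li and C. Zhang. Efficient active learning halfspaces with Tsybakov noise: A non-convex optimization approach. arXiv:2310.15411, 2023.

[11] J. Matoušek. Range searching with efficient hierarchical cuttings. *Discrete Comput. Geom.*, 10, 1993.

[12] S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In *NeurIPS*, 2018.

[13] H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.

[14] I. Steinwart. Sparseness of support vector machines. *JMLR*, 4, 2003.

[15] I. E. H. Yen, C.-F. Chang, T.-W. Lin, S.-W. Lin, and S.-D. Lin. Indexed block coordinate descent for large-scale linear classification with limited memory. In *SIGKDD*, 2013.
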